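# Superset Sampling with a Fractional Number of Samples, in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The superset sampling lemma of Kumar, Sabharwal and Sen lists $O(\beta^{-m})$ candidate centers, one of which solves the 1-means problem for an unknown $\beta$-fraction of a Euclidean point set within a factor of about $1+1/m$. We show that $m$ need not be an integer. For every fixed real $\lambda>1$, any fixed ratio above $1+1/\lambda$ is achieved, with probability at least $1/2$, by $O(\beta^{-\lambda})$ candidates found in time $O(\beta^{-\lambda}d)$. Likewise, $O(n^\lambda)$ candidates serve all subsets of an $n$-point set at once.

For every integer $j\ge2$, the optimal exponent for beating the ratio $2-1/j$ is exactly $j/(j-1)$. For ratios strictly between $17/12$ and $3/2$ it is exactly $2$. For beating $1+\varepsilon$, where $\varepsilon\le1$, it lies between $1/(e\varepsilon)$ and $1/(2\varepsilon)+5/2$.

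## 1. Introduction

The $k$-means problem asks for $k$ centers in $\mathbb R^d$ that minimize the sum of squared distances from the points of a set $P$ to their nearest centers. Since the centers may lie anywhere, many algorithms begin by restricting them to a finite list. The clusters are unknown at that stage, so the list must contain a good center for a subset of $P$ that the algorithm cannot identify.

The linear time approximation scheme of Kumar, Sabharwal and Sen [11] builds such a list with its *superset sampling lemma*. If a hidden cluster holds a $\beta$-fraction of $P$, then a sample of $O(m/\beta)$ points probably contains $m$ of its members. By a lemma of Inaba, Katoh and Imai [9], their centroid has expected cost $1+1/m$ times the optimum for that cluster. Trying all $m$-subsets of the sample gives $O(\beta^{-m})$ candidates for fixed $m$.

We ask whether this exchange rate between list size and approximation ratio is the right one. The first case is already unclear. The $n$ input points serve every subset within a factor $2$, and their $O(n^2)$ midpoints serve every subset within $3/2$. What can be done with $n^{3/2}$ candidates? In other words, can one take one and a half samples?

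### 1.1. Related work

Matoušek [12] introduced approximate centroid sets and constructed them, in fixed dimension, with size $O(n\varepsilon^{-d}\log(1/\varepsilon))$. In unbounded dimension, the standard construction enumerates the averages of $m$ points. This is Maurey's empirical method [13]. Ivanov and Kadets [10] study the optimality of its error as a function of $m$. Our question is different, since we count candidates and allow them to be arbitrary points.

Bhattacharya, Jaiswal and Kumar [2] ask for a list of $k$-tuples of centers that serves an unknown partition. They prove size bounds $2^{\tilde O(k/\varepsilon)}$ and $2^{\tilde\Omega(k/\sqrt\varepsilon)}$; see also [7]. These results concern the order of growth of the exponent. We are not aware of an earlier centroid set of size $n^{2-\Omega(1)}$ with a constant ratio below $2$ in unbounded dimension.

Several of our tools are borrowed. The reweighting step is a discrete form of Eldan's stochastic localization [4], whose trade-off between entropy and variance is studied in [5, 6]. The tree of Gaussian filters is modeled on data structures for nearest neighbor search [1]. We also use the hash functions of [3] and a scale reduction in the spirit of [8]. Our second lower bound is a sphere-covering argument of the kind used in rate-distortion theory.

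### 1.2. Our contributions

Let $\Delta(T,c)=\sum_{x\in T}|x-c|^2$ and $\Delta_1(T)=\min_c\Delta(T,c)$. A point $c$ is *$\varepsilon$-good* for $T$ if $\Delta(T,c)\le(1+\varepsilon)\Delta_1(T)$. Call a pair $(\lambda,\varepsilon)$ *admissible* if one of the following holds.

- **(a)** $\lambda>1$ and $\varepsilon>1/\lambda$.
- **(b)** $\lambda>2$ and $\varepsilon>5/12$.
- **(c)** $\lambda>j+1$ and $\varepsilon>1/(2j-1)$ for some integer $j\ge2$.

**Theorem 1.1.** *Fix an admissible pair $(\lambda,\varepsilon)$. There are randomized algorithms with the following guarantees for every set $P$ of $n$ points in $\mathbb R^d$.*

1. *Given $\beta\in(0,1]$, the first lists $O(\beta^{-\lambda})$ points in time $O(\beta^{-\lambda}d)$. For each $P'\subseteq P$ with $|P'|\ge\beta n$, the list contains an $\varepsilon$-good point for $P'$ with probability at least $1/2$.*
2. *The second lists $O(n^\lambda)$ points in time $O(n^\lambda d)$. With probability at least $1/2$, the list contains an $\varepsilon$-good point for every nonempty subset of $P$.*

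The lower bounds are unconditional.

**Theorem 1.2.** *In each case below there are arbitrarily large $n$-point Euclidean sets $P$, and $\beta=\Theta(1/n)$, for which every random list with the guarantee of Theorem 1.1(1) has at least the stated expected size.*

1. *If $j\ge2$ is an integer and $\varepsilon<1-1/j$, the size is $\Omega(n^{j/(j-1)})$.*
2. *If $\lambda>1$ and $\varepsilon<(\lambda-1)^{\lambda-1}/\lambda^\lambda$, the size is $\Omega(n^\lambda)$.*

Let $\Lambda(\varepsilon)$ be the exponent needed to beat the ratio $1+\varepsilon$. That is, it is the infimum of those $\lambda$ such that, for some $\varepsilon'<\varepsilon$, every $n$-point set in every dimension has $O(n^\lambda)$ candidates containing an $\varepsilon'$-good point for each nonempty subset.

**Corollary 1.3.** *For $0<\varepsilon\le1$,*
$$\frac1{e\varepsilon}\le\Lambda(\varepsilon)\le\min\Big\{\frac1\varepsilon,\ \frac1{2\varepsilon}+\frac52\Big\}.$$
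*Moreover, $\Lambda(\varepsilon)=1/\varepsilon$ for $\varepsilon=\frac12,\frac23,\frac34,\dots$, and $\Lambda(\varepsilon)=2$ for $\frac5{12}<\varepsilon\le\frac12$.*

This follows from the two theorems, the inequality $(1-1/\lambda)^{\lambda-1}>1/e$, and the fact that singletons alone need $n$ candidates. By monotonicity, $\Lambda(1-\eta)=1+\eta+O(\eta^2)$ as $\eta\to0$. At the other end, for small $\varepsilon$, our list has roughly the square root of the size obtained by enumerating samples.

The algorithm keeps a probability distribution on the input and repeatedly tilts it in a random Gaussian direction. Occasionally the tilts favor the hidden cluster. Such luck has a price, paid by repetition, but it also makes the members of the cluster cheaper to sample. The net price of sampling a member $x$ turns out to be the accumulated error of the candidates formed from $x$. Thus the cheapest member is also the most accurate one.

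## 2. Preliminaries

We work on a real RAM with unit-cost exponentials, logarithms, rounding, and uniform and Gaussian sampling. Implicit constants may depend on $\lambda$ and $\varepsilon$, but never on $d$.

For a set or tuple $T$, let $c(T)$ be its centroid and let $\sigma(T)^2=\Delta_1(T)/|T|$. Tuples may contain repetitions. For every $c$,
$$\frac{\Delta(T,c)}{|T|}=\sigma(T)^2+|c-c(T)|^2. \tag{1}$$
Hence $c$ is $\varepsilon$-good exactly when $|c-c(T)|\le\sqrt\varepsilon\,\sigma(T)$.

### 2.1. Reduction to short tuples at a known scale

We first replace the hidden cluster by a tuple of constant length, as in [9, 11].

**Lemma 2.1.** *Let $0<\varepsilon_1<\varepsilon$. There are constants $M\ge4$ and $p>0$ with the following property. If $T$ consists of $M$ independent uniform points of a set $P'$, then with probability at least $p$, every $\varepsilon_1$-good point for $T$ is $\varepsilon$-good for $P'$.*

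*Proof.* The case $\sigma(P')=0$ is trivial, so scale to $\sigma(P')=1$. Put $\gamma=M^{-1/2}$. We have $\mathbb E\,\sigma(T)^2\le1$ and $\mathbb E|c(T)-c(P')|^2=\gamma^2$. By Markov's inequality,
$$\sigma(T)^2+|c(T)-c(P')|^2/\gamma\le1+2\gamma$$
with probability at least $\gamma/(1+2\gamma)$. An $\varepsilon_1$-good point for $T$ is then within $\sqrt{\varepsilon_1(1+2\gamma)}+\sqrt{3\gamma}$ of $c(P')$. This is at most $\sqrt\varepsilon$ for large $M$. ∎

Next we guess $\sigma(T)$ and discard distant points.

**Lemma 2.2.** *Fix $M$ and $\gamma\in(0,1]$. Given at most $N$ points, where $N\ge3$, we can compute in time $Nd\log^{O(1)}N$ a random family of pairs $(S,r)$. Each $S$ is a subset of the input of diameter $O(r\log N)$, and the total size of these subsets is $O(N\log N)$.*

*For each $M$-tuple $T$ of input points with $\sigma=\sigma(T)>0$, with probability at least $1/4$ there are a pair $(S,r)$ and an $M$-tuple $\tilde T$ from $S$ such that*
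$$\sigma(\tilde T)\le r\le(1+\gamma)^2\sigma,\qquad |c(\tilde T)-c(T)|\le\gamma\sigma .$$

*Proof.* Let $\pi(x)=\langle g,x\rangle$ for a standard Gaussian vector $g$. By a union bound, with probability at least $1/2$ all input pairs satisfy
$$N^{-3}|x-y|\le|\pi(x)-\pi(y)|\le N|x-y|. \tag{2}$$
Sort the points by $\pi$, and call the differences between consecutive values *gaps*. For each integer power $r$ of $1+\gamma$, call a gap *active* if it lies in $[\gamma r/(4N^4),\,2\sqrt M Nr]$. Let $S_r$ consist of the endpoints of the active gaps. Each gap is active for $O(\log N)$ values of $r$, so $\sum_r|S_r|=O(N\log N)$.

Assume (2), and take $r$ with $(1+\gamma)\sigma\le r<(1+\gamma)^2\sigma$. The diameter of $T$ lies between $\sigma$ and $2\sqrt M\sigma$. So in the interval spanned by $\pi(T)$, no gap is too long to be active, and the longest gap is active. Every $x\in T$ is therefore joined to some $\tilde x\in S_r$ by a sequence of gaps that are all too short to be active. By (2), $|x-\tilde x|\le\gamma r/4\le\gamma\sigma$. These points form a tuple $\tilde T$ satisfying the required inequalities.

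It remains to split $S_r$. Let $k=\lceil3\log_2N\rceil$ and $W=4kMr$. Partition $S_r$ by the values of $k$ independent functions $x\mapsto\lfloor(\langle g',x\rangle+u)/W\rfloor$, with $g'$ standard Gaussian and $u$ uniform in $[0,W]$. Keep the cells that lie within distance $2W$ of their first point.

One function separates $x$ and $y$ with probability at most $|x-y|/W$. Comparing each member of $\tilde T$ with $c(\tilde T)$ shows that $\tilde T$ is split with probability at most $kMr/W=1/4$. Two points at distance at least $2W$ agree under one function with probability at most $1/2$. So some cell of $S_r$ is rejected with probability at most $1/(2N)\le1/6$. The success probability is at least $\frac12(1-\frac14-\frac16)\ge\frac14$. ∎

## 3. An algorithm for sets of bounded diameter

The following special case contains the main argument.

**Theorem 3.1.** *Fix $M$ and an admissible pair $(\lambda,\varepsilon)$. Given $\rho\ge1$ and a set $S\subset\mathbb R^d$ of diameter at most $\rho$, we can list $O(|S|^\lambda\rho^{O(1)})$ points in time $O(|S|^\lambda\rho^{O(1)}d)$ with the following property. For each $M$-tuple $T$ from $S$ with $\sigma(T)\le1$, with probability at least $1/2$ some listed point $c$ satisfies $|c-c(T)|^2\le\varepsilon$.*

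### 3.1. Outline

A *state* consists of a set $A\subseteq S$, a probability vector $w$ on $A$, and the average $\bar m$ of the means of all distributions tilted so far. A candidate is a fixed convex combination of $\bar m$ and the average of $j$ sampled points. In case (a) we take $j=1$, and $\bar m$ supplies the remaining fraction of a sample.

Updating all the weights separately for every candidate would be too slow, so we arrange the trials in a tree. At each level the number of trials grows by about $|S|^\delta$, and the number of points retained in a trial shrinks by the same factor.

### 3.2. The algorithm

The parameters depend on which case of admissibility holds.

| Case | $\nu$ | $j$ | $b$ | $\kappa$ |
|---|---|---|---|---|
| (a) | any number in $(\max\{1,1/\varepsilon\},\lambda)$ | $1$ | $1/\nu$ | $\nu(1+3\delta)$ |
| (b) | $2$ | $2$ | $3/4$ | $2(1+3\delta)$ |
| (c) | $j$ | $j$ | $j/(2j-1)$ | $j(1+3\delta)+1$ |

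Here $\delta>0$ is a constant small enough that $\kappa+2\delta<\lambda$. Let $N=\max\{|S|,N_0\}$ for a large constant $N_0$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $\rho$ and $d$. Put
$$a=1/\nu,\qquad L=\ln N,\qquad L'=(1+2\delta)L,\qquad H=2\nu(\nu-1)L',$$
$$K=\lceil H^2\rho^4\rceil,\qquad h=H/K,\qquad B=\lceil\exp(\delta L+2L^{2/3})\rceil .$$
Note that $Kh^2\rho^4\le1$ and $h\rho^2\le1$.

The algorithm calls the procedure in Figure 1 at level $0$, with $A=S$ and $w$ uniform. In case (b) it also outputs $(x+x')/2$ and $(7x+5x')/12$ for all $x,x'\in S$.

> **Algorithm Expand**(state, $\ell$)
>
> Perform $B$ independent *runs*, each starting from the given state. A run repeats the following *step* $K$ times.
>
> 1. Compute $m=\sum_{x\in A}w(x)x$. Update $\bar m$, the average of these means over all steps on the way from the initial state.
> 2. Draw $\xi\sim\mathcal N(0,hI)$. Multiply each $w(x)$ by $\exp\big(a\langle x-m,\xi\rangle-a^2h|x-m|^2/2\big)$, and normalize.
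> 3. Let $\tilde w$ be the equal mixture of $w$ and the uniform distribution on $S$. Repeat $\lceil N^{\kappa-\ell\delta+\delta}\rceil$ times: draw $j$ independent points from $\tilde w$, compute their average $\bar x$, and output $b\bar x+(1-b)\bar m$.
> 4. If $(\ell+1)\delta\le\kappa$, make a copy of the state. In the copy, keep only the $\lceil N^{\kappa-(\ell+1)\delta}\rceil$ heaviest points, and normalize. Call **Expand**(copy, $\ell+1$).

*Figure 1. Generating the candidates.*

### 3.3. Correctness and running time

There are at most $(BK)^{\ell+1}$ steps at level $\ell$, and each takes time $O(N^{\kappa-\ell\delta+\delta}(d+L))$. The depth is constant, $B=N^{\delta+o(1)}$, and $K=O(L^2\rho^4)$. So the number of outputs is at most $N^{\kappa+2\delta+o(1)}\rho^{O(1)}$, and the time is at most $d$ times a bound of the same form. These are within the bounds of Theorem 3.1.

For correctness, fix $T$ and translate so that $c(T)=0$. The algorithm commutes with translations. For a state reached after $i$ steps, which used the means $m_1,\dots,m_i$, define
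$$t=ih,\qquad R=\frac h2\sum_{s\le i}|m_s|^2,\qquad E_x=\frac h2\sum_{s\le i}|ax+(1-a)m_s|^2\quad(x\in T).$$
The quantity $R$ will be the logarithmic price of steering toward $T$, and $E_x$ is the accumulated error of $x$. Every vector in these sums, as well as the origin, lies in the convex hull of $S$. Hence $R$ and $E_x$ increase by at most $1/2$ per step.

Let $\bar E$ be the average of $E_x$ over $T$. Since $c(T)=0$ and $\sigma(T)\le1$,
$$\bar E\le a^2t/2+(1-a)^2R. \tag{3}$$

Consider a run at level $\ell$ that starts with $R\ge\ell\delta L$ and $t<H$. Let $\tau$ be its first step after which $R\ge(\ell+1)\delta L$ or $t=H$. Call the run *favorable* if, for every $x\in T\cap A$, the quantity
$$\ln w(x)-R+E_x$$
stays at least its starting value minus $2L^{2/3}$ during the first $\tau$ steps.

**Lemma 3.2.** *Such a run is favorable with probability at least $\frac12\exp(-\delta L-1-L^{2/3})$. Hence one of the $B$ runs is favorable with probability $1-o(1)$.*

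*Proof.* Number the steps from the start of the run. Let $\mathbb P'$ be the law under which $\xi_s=-hm_s+\zeta_s$, with $\zeta_s\sim\mathcal N(0,hI)$ independent of the past. The exponent in line 2 is then
$$\frac h2|m_s|^2-\frac h2|ax+(1-a)m_s|^2+a\langle x-m_s,\zeta_s\rangle .$$
Let $Z_s$ be the normalizing factor in step $s$. The change in $\ln w(x)-R+E_x$ equals
$$\sum_s a\langle x-m_s,\zeta_s\rangle-\ln\prod_sZ_s. \tag{4}$$

Up to step $\tau$, the increase $\Delta R$ of $R$ is at most $\delta L+1$. Also $|x|^2\le M$. So under $\mathbb P'$ the first term of (4), stopped at $\tau$, is a martingale of variance at most $2MH+4(\delta L+1)=O(L)$. By Doob's inequality, with probability $1-o(1)$ it stays within $L^{2/3}$ of zero for all $x\in T\cap A$.

For the second term, $\langle x-m_s,m_s\rangle$ has mean zero under the current weights and absolute value at most $\rho^2$. Hoeffding's lemma gives
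$$\mathbb E'[Z_s\mid\text{past}]=\sum_xw(x)e^{-ah\langle x-m_s,m_s\rangle}\le e^{h^2\rho^4/2}.$$
Thus $\prod_s(Z_se^{-h^2\rho^4/2})$ is a nonnegative supermartingale. Since $Kh^2\rho^4\le1$, the maximal inequality shows that $\ln\prod_sZ_s$ stays below $L^{2/3}$ with probability $1-o(1)$. So the run is favorable with $\mathbb P'$-probability $1-o(1)$.

On the first $\tau$ steps, the density of $\mathbb P'$ with respect to the true law is
$$\exp\Big(\Delta R-\sum_{s\le\tau}\langle m_s,\zeta_s\rangle\Big).$$
The sum has variance $O(L)$ under $\mathbb P'$. Hence, with $\mathbb P'$-probability at least $1/2$, the run is favorable and this density is at most $\exp(\delta L+1+L^{2/3})$. The lemma follows. ∎

We now follow one path through the tree. At each call we choose the first favorable run and follow it for $\tau$ steps. If $t=H$ we stop. Otherwise we enter the recursive call made in step $\tau$. The path depends on $T$ and is used only in the analysis.

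**Lemma 3.3.** *With probability $1-o(1)$, the path reaches $t=H$, and the following hold after each of its steps, where $\ell$ is the level of that step.*

1. $R\ge\ell\delta L$.
2. *Every $x\in T\cap A$ has $w(x)\ge\exp(R-E_x-L')$.*
3. *Every $x\in T$ with $E_x\le\kappa L-L'$ belongs to $A$.*
4. *$R\le L'+\min_xE_x$ and $\bar E\le(\nu-1)L'$. In particular, $R\le\nu L'$.*

*Proof.* There are constantly many levels, so by Lemma 3.2 we may assume that a favorable run is always available. The four statements hold initially, and we use induction on the steps.

The first statement follows from the definition of $\tau$. For the second, $\ln w(x)-R+E_x$ starts at $-L$ or more. It loses at most $2L^{2/3}$ per level, and removing other points only increases it. The total loss is below $2\delta L$.

Suppose the path moves to level $\ell+1$. Then $(\ell+1)\delta L\le R\le\nu L'<\kappa L$, so the recursive call exists. A point with $E_x\le\kappa L-L'$ has weight at least $N^{(\ell+1)\delta-\kappa}$ by the second statement, so it is kept. Since $E_x$ never decreases, the third statement persists.

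After the next step, $\min_xE_x\le(\nu-1)L'+1\le\kappa L-L'$. So a minimizing point belongs to $A$. Its weight is at most $1$, which gives $R\le L'+\min_xE_x\le L'+\bar E$. Substitute this into (3), and use $a^2t/2\le a^2H/2=(1-a)L'$. We get
$$a(2-a)\bar E\le(1-a)(2-a)L',$$
that is, $\bar E\le(\nu-1)L'$. ∎

*Proof of Theorem 3.1.* Assume the conclusion of Lemma 3.3. At a state on the path, put $J(x)=-\ln\tilde w(x)$. Then
$$0\le J(x)\le L+1,\qquad J(x)\le L'-R+E_x+1\quad\text{for }x\in T\cap A. \tag{5}$$
Call a $j$-tuple *affordable* if its values of $J$ sum to at most $\kappa L-R$. Each draw in line 3 produces a given affordable tuple with probability at least $N^{\ell\delta-\kappa}$. These draws do not affect the path, so the tuple is drawn with probability $1-o(1)$. It therefore suffices to find a state on the path and an affordable tuple with $|b\bar x+(1-b)\bar m|^2\le\varepsilon$.

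**Case (a).** At the last state choose $x$ with $E_x\le(\nu-1)L'$. It belongs to $A$, and it is affordable by (5). By convexity,
$$|ax+(1-a)\bar m|^2\le2E_x/H\le1/\nu<\varepsilon .$$

The other two cases may use an earlier state. For $\theta\ge1/(\nu-1)$, let the *$\theta$-state* be the first state on the path with $t>0$ and $R\le\theta t/2$. It exists because the last state has $R\le\nu L'=H/(2(\nu-1))$. By convexity and minimality, it satisfies
$$|\bar m|^2\le2R/t\le\theta,\qquad R\ge\theta(t-h)/2. \tag{6}$$

**Case (b).** Suppose some $x\in T$ has $|x|^2\le5/7$. For uniform $x'\in T$, the expectation of $|(7x+5x')/12|^2$ is at most $(35+25)/144=5/12$, and we are done. We are also done if some midpoint has squared norm at most $5/12$. Assume that neither happens.

Take the $\frac54$-state. For $x,x'\in T$ with midpoint $\bar x$, define
$$F=|\bar x|^2-\frac5{12}>0,\qquad G=\frac{|x|^2+|x'|^2-2}4+\langle\bar x,\bar m\rangle .$$
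For independent uniform $x,x'$ we have $\mathbb EF\le1/12$ and $\mathbb EG\le0$. Fix a pair with $G+\frac32F\le\frac18$. Expanding $E_x$ with $a=1/2$ and using (6) gives
$$E_x+E_{x'}=\frac t2\Big(G+\frac12\Big)+\frac R2\le\frac{5t}{16}+\frac R2\le R+1.$$
Since $R\le L'+\min\{E_x,E_{x'}\}$, both $E_x$ and $E_{x'}$ are at most $L'+1$. So both points belong to $A$. By (5), $J(x)+J(x')\le2L'-R+3$, and the pair is affordable.

Finally, $|x|^2,|x'|^2>5/7$ implies $\langle\bar x,\bar m\rangle\le G+1/7$. Hence
$$\Big|\frac{3\bar x+\bar m}4\Big|^2\le\frac9{16}\cdot\frac5{12}+\frac38\Big(G+\frac32F+\frac17\Big)+\frac5{64}\le\frac{185}{448}<\frac5{12}.$$

**Case (c).** Here $R\le jL'<(\kappa-1)L$, so no point is ever removed along the path. Take the $\frac1{j-1}$-state. By (3) and (6), $\bar E\le(1-1/j)R+1$. So the average $\bar J$ of $J$ over $T$ is at most $L'-R/j+2$.

Repeat each entry of $T$ exactly $j$ times, sort the entries by increasing $J$, and cut them into $j$ consecutive groups of equal size. Choose $x_i$ uniformly and independently from group $i$. For $i<j$, the value $J(x_i)$ is at most the average of $J$ over group $i+1$. Thus every outcome is affordable, because
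$$\sum_iJ(x_i)\le j\bar J+L+1\le\kappa L-R.$$
Moreover, $\mathbb E\bar x=0$, so independence gives $\mathbb E|\bar x|^2\le j^{-2}\sum_i\mathbb E|x_i|^2\le1/j$. Therefore
$$\mathbb E|b\bar x+(1-b)\bar m|^2\le\frac{b^2}j+\frac{(1-b)^2}{j-1}=\frac1{2j-1},$$
and some outcome meets this bound. ∎

## 4. An algorithm for general point sets

*Proof of Theorem 1.1.* Admissibility is an open condition. Choose an admissible pair $(\lambda_0,\varepsilon_0)$ with $\lambda_0<\lambda$ and $\varepsilon_0<\varepsilon$, and choose $\varepsilon_1\in(\varepsilon_0,\varepsilon)$. Take $M$ from Lemma 2.1, and take $\gamma\in(0,1]$ with $\sqrt{\varepsilon_0}(1+\gamma)^2+\gamma\le\sqrt{\varepsilon_1}$.

Given $N$ points, apply Lemma 2.2. For each pair $(S,r)$, run Theorem 3.1 with $(\lambda_0,\varepsilon_0)$, using $r$ as the unit of length and $\rho=O(\log N)$. Output the input points as well, which handles tuples with $\sigma(T)=0$.

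Since $\sum|S|^{\lambda_0}\le(\sum|S|)^{\lambda_0}$, this procedure lists $N^{\lambda_0}\log^{O(1)}N$ points in time $N^{\lambda_0}d\log^{O(1)}N$. For each $M$-tuple $T$, with probability at least $1/8$ some output is within $(\sqrt{\varepsilon_0}(1+\gamma)^2+\gamma)\sigma(T)$ of $c(T)$. That output is $\varepsilon_1$-good for $T$.

For part 1, apply the procedure to $N=\lceil2M/\beta\rceil$ independent uniform points of $P$. By Chebyshev's inequality, at least $M$ of them lie in $P'$ with probability at least $1-2/M\ge1/2$. Given this, the first $M$ such points are independent and uniform in $P'$. By Lemma 2.1 we succeed with probability at least $p/16$, so constantly many repetitions suffice.

For part 2, apply the procedure to $P$ independently $O(\log n)$ times. With probability at least $1/2$, each of the $n^M$ tuples receives an $\varepsilon_1$-good point. By Lemma 2.1, every nonempty subset then receives an $\varepsilon$-good point. ∎

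## 5. Lower bounds

*Proof of Theorem 1.2.* In each construction we bound the fraction of the hidden subsets that one candidate can serve. A list with the required guarantee serves at least half of them in expectation.

**Part 1.** Let $P$ consist of the indicator vectors of the $(j-1)$-subsets of $\{1,\dots,q\}$, so that $n=\Theta(q^{j-1})$. For each $j$-set $U$, let $T_U$ consist of the $j$ vectors supported in $U$. Take $\beta=j/n$. Then
$$c(T_U)=(1-1/j)\mathbf 1_U,\qquad\sigma(T_U)^2=1-1/j.$$
Suppose $c$ is $\varepsilon$-good for $T_U$, and put $y=c/(1-1/j)$. By (1), $|y-\mathbf 1_U|\le\theta$, where $\theta^2=\varepsilon/(1-1/j)<1$. So $|y|\le\sqrt j+1$, and $y_i\ge1-\theta$ for all $i\in U$.

At most $(\sqrt j+1)^2/(1-\theta)^2$ coordinates of $y$ can be this large. Hence $c$ serves $O(1)$ of the $\binom qj$ sets $T_U$, and the list needs $\Omega(q^j)=\Omega(n^{j/(j-1)})$ points.

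**Part 2.** Put $z=1/\lambda$. The hypothesis says that $\varepsilon(1-z)<z(1-z)^\lambda$. Choose $r>0$ with $r^2$ strictly between these numbers. We use the standard fact that a cap of fixed angular radius $\varphi<\pi/2$ on the unit sphere of $\mathbb R^d$ has normalized measure $(\sin\varphi)^{d+o(d)}$.

For a unit vector $u$, the cap $C_u=\{x:|x|=1,\ \langle x,u\rangle\ge\sqrt z\}$ has measure $p_d=(1-z)^{d/2+o(d)}$. Its mean is $(\sqrt z+o(1))u$, because any fixed increase in the threshold makes the measure exponentially smaller.

Fix a large constant $M$. Let $P$ consist of $n=\lceil2M/p_d\rceil$ independent uniform unit vectors, and take $\beta=M/n$. For each $u$, with probability at least $1-2/M$ the cap $C_u$ contains at least $M$ points of $P$. Let $T_u$ be the first $M$ of them. The expected squared distance from $c(T_u)$ to the mean of the cap is at most $1/M$. So, for large $M$ and $d$, we can fix $P$ such that for a set of directions $u$ of measure at least $3/4$, the set $T_u$ exists and
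$$|c(T_u)-\sqrt z\,u|\le r-\sqrt{\varepsilon(1-z)}.$$

We also have $\sigma(T_u)^2=1-|c(T_u)|^2\le1-z$. Hence, for these directions, an $\varepsilon$-good point $c$ for $T_u$ satisfies $|c-\sqrt z\,u|\le r<\sqrt z$. For fixed $c$, this confines $u$ to a cap of angular radius $\arcsin(r/\sqrt z)$. The expected size of the list is therefore at least
$$\tfrac38\,(z/r^2)^{d/2-o(d)}.$$
Since $z/r^2>(1-z)^{-\lambda}$, this exceeds $n^\lambda$ for large $d$. ∎

## 6. Concluding remarks

Theorem 1.1(2) reduces Euclidean $k$-means, for all $k$ at once, to the version with a prescribed set of possible centers. For fixed $\eta>0$, the reduction takes time $O(n^{1+\eta}d)$ and loses any fixed factor above $2-\eta/(1+\eta)$. Restricting the centers to input points can lose a factor $2$.

Similarly, Theorem 1.1(1) approximates the $s$-point subset of least 1-means cost within $1+\varepsilon$, with probability at least $1/2$, in time $O((n/s)^\lambda nd)$ for every fixed admissible pair. One tries the $s$ nearest points of each candidate.

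We have not determined $\Lambda(\varepsilon)$ everywhere. It remains open whether $\Lambda(\varepsilon)=1/\varepsilon$ between the consecutive values $1-1/j$. As $\varepsilon\to0$, our bounds on $\varepsilon\Lambda(\varepsilon)$ tend to $1/e$ and $1/2$. We conjecture that the limit is $1/e$.

## References

[1] A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.

[2] A. Bhattacharya, R. Jaiswal and A. Kumar. Faster algorithms for the constrained $k$-means problem. *Theory of Computing Systems*, 2018. arXiv:1504.02564.

[3] M. Datar, N. Immorlica, P. Indyk and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.

[4] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

[5] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

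[6] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

[7] D. Goyal, R. Jaiswal and A. Kumar. Streaming PTAS for constrained $k$-means. arXiv:1909.07511.

[8] S. Har-Peled, P. Indyk and R. Motwani. Approximate nearest neighbor: towards removing the curse of dimensionality. *Theory of Computing*, 2012.

[9] M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.

[10] G. Ivanov and V. Kadets. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093.

[11] A. Kumar, Y. Sabharwal and S. Sen. A simple linear time $(1+\varepsilon)$-approximation algorithm for $k$-means clustering in any dimensions. FOCS 2004.

[12] J. Matoušek. On approximate geometric $k$-clustering. *Discrete & Computational Geometry*, 2000.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
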